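# On the message count of Trickle without the Poisson approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** The Trickle algorithm keeps a wireless network consistent while letting a node skip its broadcast once it has heard $k$ others. Meyfroyt, Borst, Boxma and Denteneer computed its message count in a single cell after replacing the broadcasting attempts by a Poisson process. We analyze the algorithm itself, assuming lossless, instantaneous transmissions and independent uniform interval skews. Suppose that $k$ is fixed, there is no listen-only period, and $n$ nodes are placed independently in a fixed region made up of finitely many cells. We show that the expected number of messages per interval is $\kappa_k\Gamma(n+1)/\Gamma(n+\frac12)+O(e^{-c\sqrt n})$. For a single cell we give $\kappa_k$ explicitly, and obtain every moment of the inter-transmission time to the same accuracy. For multi-cell networks we determine the growth of $\kappa_k$ for large $k$, and prove that disjoint cells minimize $\kappa_1$ among homogeneous networks with a given neighborhood size. For a single cell with a listen-only period of fixed length $\eta\in(0,1)$, we find the long-run message count with mean error $O(1/n)$ if $\eta$ is rational, and $O(n^{-3/4}\sqrt{\log n})$ otherwise.

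**Mathematics Subject Classification** 60G55 · 60J20 · 90B18

## 1 Introduction

The nodes of a wireless sensor network must keep repeating their information in order to detect inconsistencies, and every repetition costs energy. The Trickle algorithm [10], standardized in [9], limits this cost. A node schedules one broadcast per interval and cancels it if it has already heard $k$ consistent messages in that interval. The number of broadcasts that remain is the main performance measure of a network in steady state.

Several estimates of this number are available. First, Levis et al. [10] observed that it grows like $\sqrt n$ when $n$ unsynchronized nodes all hear each other, and proposed a listen-only period as a remedy. Secondly, Meyfroyt, Borst, Boxma and Denteneer [12, 13] considered a listen-only period of general length $\eta$. Using a Markov chain of residual lifetimes, they obtained the single-cell counts

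$$\gamma_k\sqrt n\quad(\eta=0),\qquad \frac k\eta-\frac k{\eta^2}\sqrt{\frac{\pi(1-\eta)}{2n}}+O(n^{-1})\quad(\eta>0),$$

where $\gamma_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$. These formulas are derived for a model in which the attempts form a Poisson process. In the algorithm, each node keeps its interval skew forever, so the state of the network is correlated with future attempts. Error bounds and limit theorems for the algorithm are explicitly left open in [13], and multi-cell networks are treated there by a heuristic. Lastly, Kermajani et al. [7] and Coladon et al. [2] approximate multi-cell networks by treating different nodes as independent, and Meyfroyt [11] studies an adsorption process on trees that corresponds to synchronized intervals. We know of no earlier proof of sharp asymptotics for the unsynchronized algorithm itself.

Our goal is to prove such results, both within and beyond a single cell. For $\eta=0$ we determine the dependence of the message count on $n$ up to an error $O(e^{-c\sqrt n})$, for independently placed nodes in any fixed network with finitely many cells. We then study the constant in this law. For homogeneous networks, the heuristic of [13] turns out to be a lower bound when $k=1$ and to become exact as $k\to\infty$. For heterogeneous networks, a case left open in [13, Remark 4], we find the large-$k$ load at every position. Finally, for a single cell with $0<\eta<1$, we prove that the two-term expansion above holds for the algorithm. The error is $O(1/n)$ for rational $\eta$, including the standard value $\frac12$.

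### 1.1 Organization of the paper

Section 2 describes the algorithm and the network, and Sect. 3 lists the results. In Sect. 4 we derive the structural properties of the broadcasting process on which the proofs rest. Section 5 gives the message count for $\eta=0$, and Sect. 6 analyzes its constant in multi-cell networks. Section 7 treats $\eta>0$. We conclude in Sect. 8.

## 2 The Trickle algorithm

### 2.1 Network model

A *network* is a standard Borel probability space $(X,\mu)$ of positions with a symmetric measurable relation $u\sim v$, meaning that $u$ and $v$ are within range. We write $B_v=\{u:u\sim v\}$. We assume that $X$ is partitioned into finitely many measurable *cells* $Q_1,\dots,Q_m$, such that $\mu_*=\min_i\mu(Q_i)>0$ and any two positions in the same cell are within range. Links between different cells are arbitrary. The $n$ nodes have independent positions with law $\mu$.

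The single-cell network is the case $m=1$. Other examples are a square or a torus with a fixed transmission range and any positive node density.

### 2.2 Algorithm description

As in [13], we consider the steady-state regime with lossless, instantaneous transmissions. From time $0$ on, all nodes are consistent and use intervals of length $1$. Node $i$ starts its intervals at the times $S_i+j$, $j\ge-1$, where the *skews* $S_i$ are uniform on $[0,1)$. In each interval it draws a timer $\theta$ uniformly from $[\eta,1]$. Positions, skews and timers are independent.

An interval starting at time $s$ at position $v$ gives the *attempt* $(v,s,t)$, where $t=s+\theta$. Its *listening period* is $(s,t)$. The attempt is a *message*, sent at time $t$, if fewer than $k$ messages are sent from $B_v$ during $(s,t)$. Attempts with $s<0<t$ add an initial counter to what they hear after time $0$. These counters are arbitrary and may depend on all other variables. We ignore ties, which have probability zero.

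Let $A_{v,i}(t)$ be the age at time $t$ of the $i$th most recent message sent from $B_v$ before $t$, and put $A_v=A_{v,k}$. The age is infinite if there is no such message. For $s\ge0$,

$$(v,s,t)\text{ is a message}\iff t-s\le A_v(t).\tag{1}$$

We will also use the following fact, for every $b\ge 0$:

$$\text{each cell sends at most $k$ messages with } s\le b<t.\tag{2}$$

Indeed, the last of $k+1$ such messages would have heard the other $k$.

## 3 Main results

Fix any $t_0\ge2$ and let $N^{(k,n)}$ be the number of messages in $(t_0,t_0+1]$. Let $p^{(k,n)}(v)$ be the expected number of these sent by a given node, conditionally on its position being $v$.

In a single cell, $T^{(k,n)}$ denotes a typical inter-transmission time. That is, $\mathbb E[(T^{(k,n)})^j]$ is the expected sum, over these messages, of the $j$th power of the time since the preceding message, divided by $\mathbb E[N^{(k,n)}]$.

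Unless stated otherwise, positive constants $c,C$ and implied constants may depend on $k$, $\eta$, the order $j$ of a moment and the network. They do not depend on $n$, $v$, $t_0$ or the initial counters.

**Theorem 1** *Let $\eta=0$, and fix $k$ and the network. There is a bounded positive function $r_k$ on $X$ such that, with $\kappa_k=\int r_k\,d\mu$,*

$$p^{(k,n)}(v)=r_k(v)\frac{\Gamma(n)}{\Gamma(n+\frac12)}+O(e^{-c\sqrt n}),\tag{3}$$

$$\mathbb E[N^{(k,n)}]=\kappa_k\frac{\Gamma(n+1)}{\Gamma(n+\frac12)}+O(e^{-c\sqrt n}).\tag{4}$$

*In a single cell, $\kappa_k=\gamma_k$, and for every fixed integer $j\ge1$,*

$$\mathbb E[(T^{(k,n)})^j]=\frac{j!}{2^{j/2}}\,\frac{\Gamma(\frac k2)}{\Gamma(\frac{k+j}2)}\,\frac{\Gamma(n+\frac12)}{\Gamma(n+\frac{j+1}2)}+O(e^{-c\sqrt n}).\tag{5}$$

*Moreover, in a single cell, for all $k,n\ge1$,*

$$\bigl|\mathbb E[N^{(k,n)}]-\gamma_k\sqrt n\bigr|\le k+\sqrt k.\tag{6}$$

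Equations (36) and (39) of [13] are the leading terms of (4) and (5) for a single cell. By (4), the Poisson approximation underestimates the count by $\gamma_k/(8\sqrt n)+O(n^{-3/2})$. By (6), its relative error tends to zero whenever $k=o(n)$.

To describe $r_k$ in a multi-cell network, we need a kernel version of the doubly stochastic scaling of Sinkhorn and Knopp [16].

**Lemma 1** *There is a measurable function $\phi:X\to[1/m,m/\mu_*]$ with*

$$\phi(v)\int_{B_v}\phi\,d\mu=1\qquad\text{for all }v\in X.\tag{7}$$

The proof is given in the Appendix.

**Theorem 2** *For every network, the functions $r_k$ of Theorem 1 have the following properties.*

*(i) For $k=1$,*

$$\int\frac{r_1}{\phi}\,d\mu\ge\gamma_1=\sqrt{2/\pi}.\tag{8}$$

*Equality holds if and only if the network is, up to null sets, a union of single cells with no links between them.*

*(ii) As $k\to\infty$,*

$$\sup_{v\in X}\Bigl|\frac{r_k(v)}{\sqrt k}-\phi(v)\Bigr|\to0,\qquad\text{and hence}\qquad \kappa_k\sim\sqrt k\int\phi\,d\mu.\tag{9}$$

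Call a network *homogeneous* if $\mu(B_v)=\rho$ for all $v$, as on a torus with uniform density. Then $\phi=\rho^{-1/2}$. The heuristic in [13, Eq. (50)] regards such a network as $1/\rho$ independent cells and predicts $\gamma_k\sqrt{n/\rho}$ messages. As $n\to\infty$, the ratio of the true count to this prediction converges to $\kappa_k\sqrt\rho/\gamma_k$.

By Theorem 2, this limit tends to $1$ as $k\to\infty$. For $k=1$ it is strictly larger than $1$, unless the network really consists of disjoint cells. Both effects were seen in the simulations of [13], where the nodes lie on a grid.

For $0<\eta<1$, put

$$\zeta=\sqrt{\frac{\pi(1-\eta)}{2n}}.$$

**Theorem 3** *Consider a single cell, and fix $k$ and $\eta\in(0,1)$. The long-run number of messages per interval $R^{(k,n)}$ exists almost surely and is a function of the skews alone. It satisfies*

$$\mathbb E\Bigl|R^{(k,n)}-\frac k{\eta+\zeta}\Bigr|=\begin{cases}O(n^{-1}),&\eta\text{ rational},\\ O(n^{-3/4}\sqrt{\log n}),&\eta\text{ arbitrary}.\end{cases}\tag{10}$$

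Since $k/(\eta+\zeta)=k/\eta-k\zeta/\eta^2+O(1/n)$, both terms of [13, Eq. (37)] are correct for the algorithm. The absolute value in (10) shows that they describe a typical realization of the skews as well as the average.

## 4 Modeling the broadcasting process

### 4.1 Regeneration

We first exhibit a pattern of attempts after which the network has forgotten its past. This is an instance of the method of renovating events [1], or coupling from the past [15].

An attempt is *inside* the window $(b,b')$ if $b<s<t<b'$. The window is *good* if the attempts inside it have disjoint listening periods and, in order of time, form exactly $k(m+2)$ *rounds*. A round consists of one attempt from each of $Q_1,\dots,Q_m$, in this order.

**Lemma 2** *Suppose the algorithm is running from time $b$ on and $(b,b')$ is good. For $t\ge b'$, all ages $A_{v,i}(t)$ with $i\le k$ are smaller than $t-b$ and are determined by the attempts inside $(b,t)$.*

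*Proof* By (2), at most $km$ messages after time $b$ have $s\le b$. An attempt inside $(b,b')$ whose listening period contains none of them hears nothing. Hence at most $km$ attempts inside the window are suppressed.

After $k(m+1)$ rounds, every cell has therefore sent at least $k$ messages since time $b$. From then on all attempts with $s\le b$ are suppressed. Thus the attempts of the last $k$ rounds are all messages, and they are the last $km$ messages before $b'$. Every position hears at least $k$ of them, which determines the ages at time $b'$. The claim for $t>b'$ follows from (1), by induction over the attempts inside $(b,t)$. □

### 4.2 The Poisson system

Let $\Pi$ be a Poisson process of attempts on $\{(v,s,t):s<t\}$ with intensity $\mu(dv)\,ds\,dt$. The windows $(j,j+1)$, $j\in\mathbb Z$, are good independently of each other, with a common positive probability.

Run the algorithm on the attempts with $s>b$, and let $b\to-\infty$. By Lemma 2 the ages at any given time are eventually constant. The limit is a stationary process satisfying (1) and (2) at all times, which we call the *Poisson system*. In it, $\sup_vA_v(0)$ has an exponential tail. We define

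$$r_k(v)=\mathbb E[A_v(0)]>0.$$

Regard $\Pi$ as a process in the time $t$ with marks $(v,t-s)$. By (1), the messages from a set $Q\subseteq X$ have stochastic intensity

$$\int_QA_u(t)\,\mu(du).\tag{11}$$

In a single cell we drop the position from the notation. The vector of ages $(a_1,\dots,a_k)$ increases at unit speed and jumps to $(0,a_1,\dots,a_{k-1})$ at rate $a_k$. The density $q(a)\propto e^{-a_k^2/2}$ on $0=a_0<a_1<\dots<a_k$ is invariant, because

$$\sum_i\partial_iq+a_kq=0,\qquad q(0,a_1,\dots,a_{k-1})=\int_{a_{k-1}}^\infty a_kq(a)\,da_k.$$

This is the continuous-time form of [13, Theorem 2]. By Lemma 2 there is no other invariant law.

Hence $A_k(0)$ has the $\chi$ distribution with $k$ degrees of freedom. The ratio $A_1(0)/A_k(0)$ is independent of it and has the $\mathrm{Beta}(1,k-1)$ law, read as the constant $1$ if $k=1$. The duplication formula for $\Gamma$ gives

$$\mathbb E[A_k(0)]=\gamma_k\le\sqrt k,\qquad \mathbb E[A_k(0)A_1(0)^j]=\gamma_k\frac{j!}{2^{j/2}}\frac{\Gamma(\frac k2)}{\Gamma(\frac{k+j}2)}.\tag{12}$$

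### 4.3 An optimality property in a single cell

Call a set of attempts *admissible* if the listening period of each member contains the end times of fewer than $k$ other members. Equivalently, when the members are ordered by end time, $s_{j+k}\ge t_j$ for all $j$. Subsets of admissible sets are admissible. Let $H(b,b')$ be the largest size of an admissible set inside $(b,b')$.

**Lemma 3** *In a single cell in which the algorithm is running from time $b$ on, the number of messages in $(b,b')$ lies between $H(b,b')$ and $H(b,b')+k$.*

*Proof* The messages inside the window are admissible, and by (2) there are at most $k$ others. This gives the upper bound.

Let $t_1<t_2<\cdots$ be the message times after $b$. Let $(s_j',t_j')$ be the listening periods of an admissible set inside the window, ordered by end time. We claim that $t_j\le t_j'$ for all $j$.

At the first index $j$ where this fails, the messages in $(b,t_j')$ are exactly $t_1,\dots,t_{j-1}$. Fewer than $k$ of them lie in $(s_j',t_j')$, since either $j\le k$ or $t_{j-k}\le t_{j-k}'\le s_j'$. So there is a message at time $t_j'$, which contradicts $t_{j-1}<t_j'<t_j$. □

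For $k=1$ this is the classical optimality of the earliest-finish rule for selecting disjoint intervals. Largest disjoint families of random intervals are studied in [4, 6].

## 5 Message count without a listen-only period

The Poisson system contains a copy of the $n$-node system, stretched by an independent random factor. The device is the one behind the Gamma representation of uniform order statistics; see [14] for general versions.

*Proof of Theorem 1* The set

$$D_\ell=\{(v,s,t):-\ell<s<0,\ 0<t-s<\ell\}$$

has intensity measure $\ell^2$. Let $L$ be the $n$th smallest value of $\max(-s,t-s)$ among the points of $\Pi$ with $s<0$. Then $L^2$ has the $\mathrm{Gamma}(n,1)$ law, so

$$\mathbb E[L^j]=\Gamma(n+j/2)/\Gamma(n).$$

Given $L$, the $n-1$ points in $D_L$ are independent, and their law is the normalized intensity measure. Divide their time coordinates by $L$. The resulting configuration $\xi$ is independent of $L$. It consists of $n-1$ independent attempts, each with position of law $\mu$, start uniform on $(-1,0)$ and timer uniform on $(0,1)$.

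Let $G$ be the event that $\xi$ has a good window contained in $(-1,0)$. Every attempt of $\Pi$ inside $(-L,0)$ belongs to $D_L$. So $G$ occurs if $L\ge\sqrt n/2$ and one of the last $\lfloor\sqrt n/2\rfloor$ unit windows before $0$ is good for $\Pi$. Therefore $\mathbb P(G^c)=O(e^{-c\sqrt n})$.

On $G$, let $\alpha_{v,i}(\xi)<1$ be the ages at time $0$ determined by Lemma 2. The suppression rule is invariant under a change of time scale, so $A_{v,i}(0)=L\alpha_{v,i}(\xi)$ on $G$. We use the independence of $L$ and $\xi$ on $G$, and the Cauchy–Schwarz inequality on $G^c$. For each integer $j\ge0$, this gives

$$\mathbb E[\alpha_{v,k}\alpha_{v,1}^j;G]=\frac{\Gamma(n)}{\Gamma(n+\frac{j+1}2)}\,\mathbb E[A_{v,k}(0)A_{v,1}(0)^j]+O(e^{-c\sqrt n}).\tag{13}$$

Now consider the algorithm with $n$ nodes, and place node 1 at $v$. As its skew is uniform, the pairs $(t,\theta)$ of its attempts have mean measure $dt\,d\theta$ on $(t_0,t_0+1]\times(0,1)$. Condition on the skew and timers of node 1, and take one such attempt.

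Each other node starts exactly one interval in $(t-1,t)$. After a shift by $-t$, these $n-1$ attempts have the law of $\xi$, and no further attempt is inside $(t-1,t)$. By Lemma 2 and (1), on $G$ the attempt of node 1 is a message exactly when $\theta\le\alpha_{v,k}$. This holds whatever happened before time $t-1$. Integrating over $(t,\theta)$ gives

$$p^{(k,n)}(v)=\mathbb E[\alpha_{v,k};G]+O(e^{-c\sqrt n}).$$

Equation (13) with $j=0$ yields (3). Integrating over $v$ and multiplying by $n$ yields (4).

In a single cell, every complete interval of a node contains a message, so the inter-transmission times are at most $2$. The same argument then gives

$$\mathbb E[N^{(k,n)}]\,\mathbb E[(T^{(k,n)})^j]=n\,\mathbb E[\alpha_k\alpha_1^j;G]+O(e^{-c\sqrt n}).$$

Now $\kappa_k=\gamma_k$ and (5) follow from (12) and (13).

It remains to prove (6). Let $h(i)$ be the mean of $H(-1,0)$ for $i$ independent uniform attempts in $D_1$, and let $\nu$ be Poisson with mean $n$. Apply Lemma 3 to the algorithm, and to the Poisson system with time divided by $\sqrt n$. We obtain

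$$0\le\mathbb E[N^{(k,n)}]-h(n)\le k,\qquad 0\le\gamma_k\sqrt n-\mathbb E[h(\nu)]\le k.$$

The function $h$ is nondecreasing. Deleting a uniformly chosen attempt shows that $h(i)/i$ is nonincreasing. Since $\mathbb E(\nu-n)_+=\mathbb E(n-\nu)_+\le\sqrt n/2$, it follows that

$$|\mathbb E[h(\nu)]-h(n)|\le\frac{h(n)}{2\sqrt n}.$$

In particular $h(n)\le2\mathbb E[h(\nu)]\le2\sqrt{kn}$. So the right-hand side is at most $\sqrt k$, and (6) follows. □

*Remark 1* Formula (4) is accurate already for a single cell with $n=2$ and $k=1$. Let the skews differ by $d$. After a message, consider the next interval start, and let $g\in\{d,1-d\}$ be its distance to the following one. With probability $g$, the next message advances this start by $g$ and changes $g$ to $1-g$. Otherwise it advances the start by $1$ and leaves $g$ unchanged.

State $g$ has stationary probability $1-g$, so the mean advance is $1-d(1-d)$. The mean long-run count is therefore $\int_0^1(1-x+x^2)^{-1}dx=2\pi/(3\sqrt3)\approx1.209$. The main term of (4) is $1.200$, whereas $\gamma_1\sqrt2\approx1.128$.

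## 6 Multi-cell networks

In this section we work in the Poisson system.

### 6.1 $k=1$

We test the stationary law against the function

$$f(y)=1-\gamma_1e^{y^2/2}\int_y^\infty e^{-z^2/2}\,dz,\qquad y\ge0.$$

It satisfies $f(0)=0$ and $yf(y)-f'(y)=y-\gamma_1$, which is a Stein equation for the half-normal distribution [3]. It is bounded and strictly increasing, because the Mills ratio is strictly decreasing.

*Proof of Theorem 2(i)* Put $y_v=A_v(0)/\phi(v)$. By (7), the symmetric measure

$$\pi(du,dv)=\mathbf 1\{u\sim v\}\phi(u)\phi(v)\,\mu(du)\mu(dv)$$

has both marginals equal to $\mu$. The age $A_v$ grows at unit speed and is reset to $0$ by each message from $B_v$. Stationarity and (11) give

$$\frac{\mathbb E[f'(y_v)]}{\phi(v)}=\mathbb E\Bigl[f(y_v)\int_{B_v}\phi(u)y_u\,\mu(du)\Bigr].$$

Hence $\int\mathbb E[f'(y_v)]\,d\mu=\iint\mathbb E[y_uf(y_v)]\,d\pi$. By the equation for $f$ and the symmetry of $\pi$,

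$$\int\frac{r_1}\phi\,d\mu-\gamma_1=\int\mathbb E[y_vf(y_v)-f'(y_v)]\,d\mu=\frac12\iint\mathbb E\bigl[(y_u-y_v)(f(y_u)-f(y_v))\bigr]\,d\pi\ge0.$$

Suppose that equality holds. Then $y_u=y_v$ almost surely, for almost every pair $u\sim v$. By stationarity and left continuity, $A_u$ and $A_v$ are reset at the same times. Messages from $B_u\triangle B_v$ occur at rate $\int_{B_u\triangle B_v}r_1\,d\mu$, so $\mu(B_u\triangle B_v)=0$.

Thus almost all $v\in Q_i$ have the same neighborhood $B^{(i)}\supseteq Q_i$, up to null sets. Also $B^{(i)}=B^{(j)}$ whenever the links between $Q_i$ and $Q_j$ have positive measure. Merging the cells with equal $B^{(i)}$ gives the asserted decomposition. Conversely, in such a network $y_u=y_v$ for almost every pair $u\sim v$, and equality holds. □

### 6.2 Large $k$

Here constants do not depend on $k$. Rescale the ages as $a_v(t)=A_v(\sqrt k\,t)/\sqrt k$. For an interval $I$, let $M(Q,I)$ be the number of messages from $Q$ during $\sqrt k\,I$, divided by $k$.

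By (2), $M(X,I)\le m+\nu_I/k$, where $\nu_I$ is the number of attempts inside $\sqrt k\,I$. This number is Poisson with mean $k|I|^2/2$ and is independent of the past. The martingale isometry and (11) give

$$\mathbb E\Bigl[\Bigl(M(Q,I)-\int_I\!\int_Qa_u(t)\,\mu(du)\,dt\Bigr)^2\Bigm|\text{past before }I\Bigr]\le\frac{m+|I|^2/2}{k}.\tag{14}$$

**Lemma 4** *There are constants $c_0,C_0>0$ such that $\mathbb P(c_0\le a_v(0)\le C_0\text{ for all }v)\to1$ as $k\to\infty$. The variables $\sup_va_v(0)$, $k\ge1$, are uniformly integrable.*

*Proof* Let $|I|=1$. Given the past, $\nu_I\le k$ with probability at least $1-C/k$, and then $I$ contains at most $k(m+1)$ messages. Cutting $I$ at every $k$th message leaves at most $m+2$ pieces. On each piece, $a_v$ is at least the time since the piece began. By the Cauchy–Schwarz inequality, $\int_Ia_v\,dt\ge1/(2m+4)$ for all $v$.

Put $c_1=\mu_*/(4m+8)$. By (14), with conditional probability at least $1-C/k$ we have $M(Q_i,I)\ge c_1$ for every cell. If this happens in $C_0=\lceil1/c_1\rceil$ unit intervals, every cell sends at least $k$ messages. Therefore

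$$\mathbb P\bigl(\sup_va_v(0)>jC_0\bigr)\le(CC_0/k)^j,\qquad j\ge1.$$

This gives the upper bound and the uniform integrability.

Ages grow at most at unit speed. So with probability tending to one, they are all at most $C_0+1$ throughout $[-1,0]$. Take $c_0=1/(2C_0+2)$. Then (14) gives $M(X,[-c_0,0))<1$ with probability tending to one, which is the lower bound. □

*Proof of Theorem 2(ii)* Put $y_v(t)=a_v(t)/\phi(v)$ and

$$\Lambda=\inf\Bigl\{\lambda\ge1:\lim_{k\to\infty}\sup_v\mathbb P\bigl(y_v(0)\notin[1/\lambda,\lambda]\bigr)=0\Bigr\}.$$

By Lemma 4, $\Lambda$ is finite, and it suffices to show that $\Lambda=1$. Suppose instead that $\Delta=\Lambda-1/\Lambda>0$. Below, $o_P(1)$ denotes a term that tends to zero in probability, uniformly in the deterministic parameters $v,t,z$.

Let $\hat y$ be $y$ truncated to $[1/\Lambda,\Lambda]$. By stationarity, Lemma 4 and Fubini's theorem, the integral of $|y-\hat y|$ over $X\times I$ is $o_P(1)$ for intervals $I$ of bounded length. For $z\in[1/\Lambda,\Lambda]$, put

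$$W_v(t,z)=M\bigl(B_v,[t-z\phi(v),t)\bigr).$$

Then $y_v(t)\le z$ if and only if $W_v(t,z)\ge1$. By (14),

$$W_v(t,z)=\int_{t-z\phi(v)}^t\int_{B_v}\hat y_u(s)\,\phi(u)\mu(du)\,ds+o_P(1).$$

By (7), the weight $\phi(u)\mu(du)\,ds$ has total mass $z$ on this domain.

Fix a cell $Q$, and let $h=\inf\phi/(2\Lambda)$ and $w=h\int_Q\phi\,d\mu$. For $v\in Q$ the domain contains $Q\times[t-2h,t]$. In particular, $2w\le1/\Lambda$. For $i=1,2$, let $Y_i(t)$ be the weighted average of $\hat y$ over $Q\times[t-ih,t]$. Bounding $\hat y$ by $1/\Lambda$ and $\Lambda$ on the rest of the domain, we get, for $v\in Q$,

$$\frac z\Lambda+iw\Bigl(Y_i(t)-\frac1\Lambda\Bigr)-o_P(1)\le W_v(t,z)\le z\Lambda-iw\bigl(\Lambda-Y_i(t)\bigr)+o_P(1).\tag{15}$$

Let $d=w\Delta/(16\Lambda)$. We claim that $1/\Lambda+d\le Y_2(0)\le\Lambda-d$ with probability tending to one.

On the event $E=\{Y_2(0)<1/\Lambda+d\}$, we have $Y_1(t)\le1/\Lambda+2d\le\Lambda-\Delta/2$ for all $t\in[-h,0]$. Take $i=1$ and $z=1/\Lambda+4d$ in (15). On $E$ this gives $W_v(t,z)\le1-w\Delta/4+o_P(1)$. Thus $\mathbb P(E,\ y_v(t)\le z)\to0$, uniformly in $(v,t)\in Q\times[-h,0]$. By Fubini's theorem, on $E$ we have $Y_1(0)\ge z-o_P(1)$, and hence $Y_2(0)\ge1/\Lambda+2d-o_P(1)$. So $\mathbb P(E)\to0$.

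On $E'=\{Y_2(0)>\Lambda-d\}$, we have $Y_1(t)\ge1/\Lambda+\Delta/2$ for $t\in[-h,0]$. With $z=\Lambda-4d$, (15) gives $W_v(t,z)\ge1+w\Delta/4-o_P(1)$. As before, this forces $Y_2(0)\le\Lambda-2d+o_P(1)$ on $E'$. So $\mathbb P(E')\to0$, and the claim follows.

Finally, take $i=2$ and $t=0$ in (15). The claim gives

$$W_v(0,\Lambda-wd)\ge1+wd-o_P(1),\qquad W_v\Bigl(0,\frac{1+wd}\Lambda\Bigr)\le1-wd+o_P(1).$$

Hence $(1+wd)/\Lambda\le y_v(0)\le\Lambda-wd$ with probability tending to one, uniformly in $v\in Q$. There are finitely many cells, so this contradicts the definition of $\Lambda$. □

The proof applies to every solution of (7) that is bounded away from $0$ and $\infty$. Such a solution is therefore unique.

## 7 Message count with a listen-only period

We now consider a single cell with $0<\eta<1$. Let $\omega$ be the set of skews, and write $\mathbb P_\omega$ and $\mathbb E_\omega$ for probability and expectation given $\omega$. Let $\mathcal F_t$ be generated by $\omega$ and the timers of the intervals that start by time $t$.

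A union of admissible sets inside disjoint windows is admissible, so $H$ is superadditive. Given $\omega$, the attempts starting in different unit periods are independent and identically distributed, up to a shift. By Kingman's subadditive ergodic theorem, $H(0,t)/t$ converges almost surely to a number $R(\omega)$.

By Lemma 3, $R(\omega)$ is the long-run message count. It does not decrease when nodes are added. Since any $k+1$ members of an admissible set have end times spanning at least $\eta$, we have $0\le R\le k/\eta$.

### 7.1 Reduction to $k=1$

Let $\Phi(t)$ be the earliest end time of an attempt that starts after $t$. The map $\Phi$ is nondecreasing, and $\Phi(t)>t+\eta$. For $u\ge0$, define the increasing sequence

$$x_j(u)=\Phi^j(u)-u-j\eta,\qquad j\ge0.$$

Put $\delta=\eta/(3k)$ and $u_i=i\eta/k$ for $0\le i<k$.

**Lemma 5** *Suppose that $\omega$ and $\varepsilon>0$ are such that, for every $u\in\{u_0,\dots,u_{k-1}\}$,*

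*(a) $\liminf_j x_j(u)/j\ge\zeta-\varepsilon$, $\mathbb P_\omega$-almost surely;*

*(b) $\mathbb P_\omega\bigl(|x_j(u)-j\zeta|\le\delta\text{ for all }j\le1/\varepsilon\bigr)\ge1-1/(2k)$.*

*Then $|R(\omega)-k/(\eta+\zeta)|\le C\varepsilon$.*

*Proof* As $R$ is bounded, we may assume $\varepsilon<\eta/2$. The message times satisfy $t_{j+k}\ge\Phi(t_j)$, so $t_{jk+1}\ge\Phi^j(0)$. By (a), $R\le k/(\eta+\zeta-\varepsilon)$.

For the lower bound, let $J$ be the first $j\ge1$ such that $j>1/\varepsilon$ or $|x_j(u_i)-j\zeta|>\delta$ for some $i$. By (b), $\mathbb E_\omega[J]\ge1/(2\varepsilon)$.

For $j<J$, the time $\Phi^j(u_i)$ is within $\delta$ of $u_i+j(\eta+\zeta)$. These targets are at least $3\delta$ apart, so the $k$ orbits interlace. The attempt ending at $\Phi^j(u_i)$ starts after $\Phi^{j-1}(u_i)$. Hence the $k(J-1)$ attempts with $1\le j<J$ are admissible. They lie inside $(0,\sigma)$, where $\sigma=\lceil J(\eta+\zeta)+1\rceil$.

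The event $\{J\le j\}$ is determined by the attempts ending by time $j(\eta+\zeta)+1$. So $\sigma$ is an integer-valued stopping time. Repeating the construction from $\sigma$ gives independent and identically distributed cycles. By the law of large numbers,

$$R\ge\frac{k(\mathbb E_\omega[J]-1)}{(\eta+\zeta)\mathbb E_\omega[J]+2}\ge\frac k{\eta+\zeta}-C\varepsilon.\qquad□$$

### 7.2 Arbitrary $\eta$

*Proof of the second bound in (10)* Let $\varepsilon_n=n^{-1/4}\sqrt{\log n}$, with $n$ large. For a binomial variable $Y$, Chernoff's bound gives

$$\mathbb P\bigl(|Y-\mathbb EY|>\varepsilon_n\mathbb EY+4\varepsilon_n\sqrt n\bigr)\le2e^{-4\varepsilon_n^2\sqrt n}=2n^{-4}.$$

Take a union bound over the arcs of $\mathbb R/\mathbb Z$ with endpoints in $n^{-1}\mathbb Z$. With probability $1-O(n^{-2})$, every arc of length $y$ then contains $(1+O(\varepsilon_n))ny+O(\varepsilon_n\sqrt n)$ skews. Fix such an $\omega$.

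For $t\ge0$, let $\sigma_i$ be the time from $t$ to the next interval start of node $i$. Put $Z_t=\Phi(t)-t-\eta\le2$. For $0\le y\le\varepsilon_n$,

$$\mathbb P_\omega(Z_t>y)=\prod_i\Bigl(1-\frac{(y-\sigma_i)_+}{1-\eta}\Bigr)=\exp\Bigl[-(1+O(\varepsilon_n))\frac{ny^2}{2(1-\eta)}+O(\varepsilon_n\sqrt n\,y)\Bigr].$$

Integrating gives $\mathbb E_\omega[Z_t]=\zeta(1+O(\varepsilon_n))$ and $\mathbb E_\omega[Z_t^2]=O(1/n)$, uniformly in $t$.

Each $\Phi^j(u)$ is a stopping time, and $Z_t$ is independent of $\mathcal F_t$ under $\mathbb P_\omega$. So $x_j(u)-j\zeta$ is the sum of a term $O(j\varepsilon_n\zeta)$ and a martingale whose increments have variance $O(1/n)$.

Take $\varepsilon=C\varepsilon_n\zeta$ with $C$ large. The strong law for martingales gives (a). Doob's inequality gives (b), since $1/(n\varepsilon)\to0$. Lemma 5 completes the proof. □

### 7.3 Rational $\eta$

For rational $\eta$, an orbit of $\Phi$ makes of order $\sqrt n$ steps before it meets the same skews again. The fluctuations caused by the skews largely cancel along such a stretch.

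We first let the number of nodes be Poisson with mean $n$, so that $\omega$ is a Poisson process. Choose $\beta\le\delta/2$ such that $1/\beta$ and $\eta/(k\beta)$ are positive integers. Then $\beta\le\min(\eta,1-\eta)$. For nonnegative $u\in\beta\mathbb Z$, put

$$K(u)=\#\{j\ge1:x_j(u)\le\beta\}.$$

Let $Z$ have the Rayleigh law $\mathbb P(Z>y)=\exp[-ny^2/(2(1-\eta))]$, which has mean $\zeta$ and also appears in [13, Eq. (12)]. Let $U(y)$ be the mean number of renewals in $(0,y]$ for steps distributed as $Z$.

We use two known facts.

- For a fixed step law with mean $1$ and all moments finite, the number $K_t$ of renewals in $(0,t]$ satisfies $|\mathbb EK_t-t|\le C$ and $\mathbb E(K_t-t)^4\le C(1+t^2)$; see [5, Chaps. 2 and 3]. This applies to $Z/\zeta$, whose law does not depend on $n$.
- Let $\omega$ be a Poisson process with intensity measure $\lambda$, ordered by a real coordinate that has no atoms under $\lambda$. Let $\omega_{<y}$ be its restriction to the points before $y$. By [8, Theorem 1.5], every square-integrable $F$ satisfies

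$$\operatorname{Var}F(\omega)=\mathbb E\int\bigl(\mathbb E[F(\omega\cup\{y\})-F(\omega)\mid\omega_{<y}]\bigr)^2\lambda(dy).\tag{16}$$

**Lemma 6** *The variable $K(u)$ is distributed as the number of renewals in $(0,\beta]$ for steps distributed as $Z$. Moreover, $\operatorname{Var}(\mathbb E_\omega[K(u)])\le C$.*

*Proof* Write each skew as $i\beta+x$ with $i$ an integer and $x\in(0,\beta]$. We call $i$ the *arc* and $x$ the *coordinate* of the node. Let $\mathcal G_x$ be generated by the nodes with coordinate at most $x$, together with all their timers.

*Layer* $j$ consists of the attempts that start in $(u+j\eta,u+j\eta+\beta]$. It contains one attempt for each node of one arc, and different layers are disjoint. An attempt of layer $j$ with coordinate $x$ and timer $\theta$ ends at time $u+(j+1)\eta+x'$, where $x'=x+\theta-\eta\ge x$.

If $x_j\le\beta$, then $x_{j+1}$ is the smallest $x'$ among the attempts of layer $j$ with $x>x_j$, provided this minimum is at most $\beta$. Otherwise $x_{j+1}>\beta$. Hence the $x_j\wedge\beta$ are stopping times for $\mathcal G$. By the strong Markov property of the marked Poisson process,

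$$\mathbb P(x_{j+1}-x_j>y\mid\mathcal G_{x_j})=\exp\Bigl[-n\int_0^y\frac{y-x}{1-\eta}\,dx\Bigr]=\mathbb P(Z>y),\qquad 0\le y\le\beta-x_j.$$

This proves the first statement.

For the second, add a node with a given coordinate $x$ and independent timers, and let $K^+$ be the new value of $K=K(u)$. Let $j$ be the largest index with $x_j\le x$, which is $\mathcal G_x$-measurable. The first $j$ steps are unchanged.

If the new node has an attempt in layer $j$, with timer $\theta$, then step $j+1$ ends at $x^+=\min(x_{j+1},x+\theta-\eta)$. Otherwise it ends at $x^+=x_{j+1}$. Later steps cannot use the new node, since $x^+\ge x$. The strong Markov property gives

$$\mathbb E[K^+-K\mid\mathcal G_x]=\mathbb E[g(x^+)-g(x_{j+1})\mid\mathcal G_x],$$

where $g(y)=1+U(\beta-y)$ for $y\le\beta$, and $g(y)=0$ for $y>\beta$. The function $g$ is nonincreasing and within a constant of $(\beta-y)_+/\zeta$.

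Put $Z'=(x_{j+1}\wedge\beta)-x$. Given $\mathcal G_x$, this variable is stochastically at most $Z$ and is independent of $\theta$. The difference $g(x^+)-g(x_{j+1})$ is at most $C+Z'/\zeta$, and it vanishes unless $\theta-\eta\le Z'$. Therefore

$$0\le\mathbb E[K^+-K\mid\mathcal G_x]\le\frac{\mathbb E[Z(C+Z/\zeta)]}{1-\eta}=O(\zeta).$$

Applying (16) to $F(\omega)=\mathbb E_\omega[K]$ gives a variance of order $n\zeta^2=O(1)$. □

*Proof of the first bound in (10)* Under $\mathbb P_\omega$, the law of $K(w)$ depends only on $w$ modulo $1$. Define

$$V=1+\sum_{w\in\{0,\beta,\dots,1-\beta\}}\Bigl(\bigl|\mathbb E_\omega[K(w)]-\beta/\zeta\bigr|+\zeta\,\mathbb E_\omega\bigl[(K(w)-\beta/\zeta)^2\bigr]\Bigr).$$

By Lemma 6, Jensen's inequality and the renewal estimates, $\mathbb E[V^2]\le C$.

Fix $u\in\{u_0,\dots,u_{k-1}\}$. Put $J_i=\#\{j\ge1:x_j(u)\le i\beta\}$ and $w_i=u+i\beta+J_i\eta\in\beta\mathbb Z$. Then $\Phi^{J_i}(u)\le w_i$ and $\Phi^{J_i+1}(u)>w_i+\eta$. By the monotonicity of $\Phi$,

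$$K(w_i)\le J_{i+1}-J_i\le1+K(w_i+\eta).\tag{17}$$

The event $\{J_i=j\}$ is determined by the attempts ending by time $u+i\beta+(j+1)\eta$. These start by time $u+i\beta+j\eta$, so $w_i$ is a stopping time for $\mathcal F$. Both bounds in (17) involve only attempts that start after $w_i$.

Given $\mathcal F_{w_i}$, the variable $J_{i+1}-J_i-\beta/\zeta$ therefore has mean at most $V$ in absolute value and second moment at most $CV/\zeta$. The strong law for martingales gives $\limsup_iJ_i/i\le\beta/\zeta+V$. Since $x_j>i\beta$ for $j>J_i$,

$$\liminf_j\frac{x_j}j\ge\frac\beta{\beta/\zeta+V}\ge\zeta-\frac{\zeta^2V}\beta.$$

Next let $I=\lfloor c_2/(\zeta V)\rfloor$, for a small constant $c_2$. Up to index $I$, the sequence $\zeta J_i-i\beta$ has accumulated drift at most $c_2$ in absolute value, and its martingale part has variance at most $Cc_2$. By Doob's inequality, with $\mathbb P_\omega$-probability at least $1-1/(2k)$,

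$$|\zeta J_i-i\beta|\le\delta/2\qquad\text{for all }i\le I.$$

For $J_i<j\le J_{i+1}$ we have $i\beta<x_j\le(i+1)\beta$. On the event just described, it follows that $|x_j-j\zeta|\le\beta+\delta/2\le\delta$ for all $j\le J_I$. If $\zeta V\le c_3$ for a sufficiently small constant $c_3$, then also

$$J_I\ge\frac{I\beta-\delta/2}\zeta\ge\frac c{\zeta^2V}.$$

Thus Lemma 5 applies with $\varepsilon=C\zeta^2V$ whenever $\zeta V\le c_3$. The complementary event has probability $O(\zeta^2)$, since $\mathbb E[V^2]\le C$. As $R$ is bounded, the first bound in (10) follows for a Poisson number of nodes.

Finally, take an infinite sequence of independent skews, and let $R_i$ be the long-run count for the first $i$ nodes. Let $\nu$ be an independent Poisson variable with mean $n$, and put $\bar R=k/(\eta+\zeta)$. Since $R_i$ is nondecreasing in $i$,

$$\mathbb P(\nu\ge n)\,\mathbb E(R_n-\bar R)_++\mathbb P(\nu\le n)\,\mathbb E(\bar R-R_n)_+\le\mathbb E|R_\nu-\bar R|=O(1/n).$$

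Both probabilities tend to $\frac12$, which proves the bound for exactly $n$ nodes. □

## 8 Conclusion

We have analyzed the message count of the unsynchronized Trickle algorithm without assuming Poisson attempts. When there is no listen-only period, regeneration and scaling determine the dependence on $n$ up to an error $O(e^{-c\sqrt n})$, in every fixed network of the type described in Sect. 2.1. For large $k$, the limiting load is given by the scaling equation (7). For $k=1$, disjoint cells attain the sharp lower bound (8). With a listen-only period, the optimality property of Lemma 3 led to the two-term expansion of the count in a single cell.

Several questions remain open. We do not know whether (8) holds for $k\ge2$ with $r_k$ and $\gamma_k$ in place of $r_1$ and $\gamma_1$, or whether the error in (10) is $O(1/n)$ for irrational $\eta$. For $\eta>0$, our results do not cover multi-cell networks, nor the Beta limit of the inter-transmission times obtained in [13] under the Poisson approximation.

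## Appendix: Proof of Lemma 1

We use a standard contraction argument in logarithmic coordinates. For $0<\varepsilon<1$, consider the map that sends a bounded measurable function $g$ to

$$v\mapsto-(1-\varepsilon)\log\int_{B_v}e^g\,d\mu.$$

Since $\mu(B_v)\ge\mu_*$, the image is bounded. The map is a contraction in the supremum norm, so its fixed point gives a positive function with

$$\phi_\varepsilon(v)=\Bigl(\int_{B_v}\phi_\varepsilon\,d\mu\Bigr)^{-(1-\varepsilon)}.$$

Let $z_i=\int_{Q_i}\phi_\varepsilon\,d\mu$. As $Q_i\subseteq B_v$ for $v\in Q_i$, we have $z_i\le z_i^{-(1-\varepsilon)}$, so $z_i\le1$. Hence $\phi_\varepsilon\ge1/m$, and then $\phi_\varepsilon\le m/\mu_*$.

Along a sequence $\varepsilon\downarrow0$, the functions $\phi_\varepsilon$ converge weakly in $L^2(\mu)$ to some $\psi$. For every $v$, it follows that $\phi_\varepsilon(v)$ converges to $\phi(v)=1/\int_{B_v}\psi\,d\mu$. By bounded convergence $\phi=\psi$ almost everywhere, which gives (7). □
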